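\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\theoremstyle{definition}\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks[4]

\title{Collocated heat cascades in dimension two and higher:\\ null controllability from the edge of the coupling patch}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with a cascade of $n\geq2$ heat equations on a smooth bounded connected domain of $\R^d$, $d\geq2$. On a boundary patch $\Gamma$, the trace of each component is the Neumann input of the next one. A single Neumann control acts on the first component, on a subpatch $\gamma\subset\Gamma$. In dimension one, this collocated configuration is known to lose controllability for some reaction coefficients.
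\\
We show that, in higher dimension, what matters is whether the control reaches the edge of $\Gamma$. For $C^2$ patches and any constant diffusivities, the cascade is null controllable for all bounded time-independent reaction coefficients if and only if $\overline\gamma$ meets $\partial\Gamma$. It is then null controllable in every positive time, however small the patches are, and a finite-dimensional output feedback stabilizes it at any rate. When the diffusivities are equal, null controllability also holds for bounded time-dependent coefficients, which gives controllability to trajectories for $C^1$ globally Lipschitz reaction terms. The proof rests on the gap between the integer and the half-integer homogeneities at one point of the edge, which we turn into a Carleman estimate with a concave weight.
\end{abstract}

\section{Introduction}

Parabolic systems with fewer controls than equations are well understood when the coupling and the control are both distributed and overlap, since Carleman estimates then apply \cite{FI,GBT}. Much less is known for boundary controls. In dimension one, the moment method shows that controllability may fail at resonant values of the coefficients \cite{FGT} or may require a minimal time \cite{AKBGT}. Systems coupled at the endpoints of an interval are treated in \cite{BBH}, and the null-controllable data of one-dimensional cascades with distributed coupling and control are described in \cite{LPT3}. In higher dimension, boundary null controllability has been obtained in cylinders \cite{BBGO,BB}, or under the geometric control condition of the wave equation \cite{AL}.
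\\[2mm]
Our subject is the class of heat cascades in which the boundary temperature of one equation is the heat flux of the next. Their stabilization on an interval is studied in \cite{KG,TWK} and, for an arbitrary number of equations, in \cite{LPT2}. Let $\Omega\subset\R^d$ be a bounded connected open set of class $C^\infty$, with outward normal $\nu$. Let $\gamma\subset\Gamma$ be nonempty open subsets of $\partial\Omega$, and let $n\geq2$. We consider
\begin{subequations}\label{sys}
\begin{align}
&\partial_ty_i=\kappa_i\Delta y_i+a_iy_i &&\text{in }\Omega,\quad 1\leq i\leq n,\\
&\kappa_1\partial_\nu y_1=\one_\gamma u &&\text{on }\partial\Omega\setminus D_1,\\
&\kappa_{i+1}\partial_\nu y_{i+1}=s_i\one_\Gamma y_i &&\text{on }\partial\Omega\setminus D_{i+1},\quad 1\leq i<n,\\
&y_i=0&&\text{on }D_i,\quad 1\leq i\leq n,\\
&y(0)=y^0\in L^2(\Omega)^n,
\end{align}
\end{subequations}
for $t\in(0,T)$. Here $\kappa_i>0$ and $s_i\neq0$ are real constants, $a_i\in L^\infty((0,T)\times\Omega)$ is real-valued, and $u\in L^2((0,T)\times\gamma)$ is the control. Each $D_i$ is a union, possibly empty, of connected components of $\partial\Omega$ that do not meet $\Gamma$. The inclusion $\gamma\subset\Gamma$ means that the control and the coupling are \emph{collocated}.
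\\[2mm]
In \cite{LPT}, Lhachemi, Prieur and Tr\'elat analyze \eqref{sys} for $\Omega=(0,1)$, $n=2$, $\gamma=\Gamma=\{0\}$, $D_1=\emptyset$, $D_2=\{1\}$, $\kappa_i=1$ and constant $a_i$. They find that some mode is uncontrollable exactly when $4(a_1-a_2)/\pi^2$ is a difference of two odd squares, and that infinitely many modes are lost when $a_1=a_2$. No mode is lost if the control is moved to the other endpoint. They conclude that collocation is unfavorable, and they mention higher dimensions as a direction for future work.
\\[2mm]
For $d\geq2$, two difficulties appear. First, the eigenvalues are too dense for the scalar moment method. Second, the dual system has no local unique continuation property at the interior points of $\gamma$. Indeed, the normal derivative of the observed component is the unknown next component, so that only half of its Cauchy data is available. The usual Carleman approach therefore has no starting point.
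\\[2mm]
However, a patch in dimension $d\geq2$ may have an \emph{edge} $\partial\Gamma$, its boundary relative to $\partial\Omega$, whereas an endpoint of an interval has none. We show that the edge decides the question. The following statement summarizes Theorems~\ref{thm:null}, \ref{thm:loss} and~\ref{thm:feedback}. A patch is said to be $C^2$ if its edge is empty or is a $C^2$ hypersurface of $\partial\Omega$ with the patch locally on one side.

\begin{theorem}\label{thm:main}
Let $d\geq2$ and let $\gamma\subset\Gamma$ be $C^2$ patches.
\begin{enumerate}
\item Assume that $\overline\gamma\cap\partial\Gamma\neq\emptyset$. If the $a_i$ do not depend on $t$, or if the $\kappa_i$ are all equal, then \eqref{sys} is null controllable in every time $T>0$. In the first case, it is also stabilized in $L^2$-norm, at any prescribed exponential rate, by a finite-dimensional controller that only measures $y_n$ on $\gamma$.
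\item Assume that $\overline\gamma\cap\partial\Gamma=\emptyset$. Then there exist $a_1,\dots,a_n\in L^\infty(\Omega)$ for which \eqref{sys} has an unstable uncontrollable mode.
\end{enumerate}
\end{theorem}

In particular, for a $C^2$ patch $\gamma=\Gamma$, the obstruction found in \cite{LPT} can only occur if $\Gamma$ is a union of connected components of $\partial\Omega$, as it always is in dimension one. The first item requires no spectral condition, no product structure, no geometric control condition and no analyticity of the domain or of the coefficients.
\\[2mm]
As in \cite{LPT}, we perform a spectral analysis of the cascade as a whole, but we apply it to the system obtained by a parabolic blow-up at a point of the edge. The modes of that system have integer homogeneities. An unobserved mode would also solve a mixed Dirichlet--Neumann problem, whose homogeneities are half-integers. Hence all modes are observed. The main work is to make this fact quantitative enough to give null controllability.
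\\[2mm]
Several ingredients have a history. That a geometric singularity can rule out an overdetermined problem is the principle behind the scattering results \cite{BPS,EH}. Self-similar variables and the gaps of the Hermite spectrum come from parabolic unique continuation \cite{Poon,Esc}, and half-integer gaps are used for the thin obstacle problem in \cite{KRS}. The contour shift of Section~\ref{sec:carleman} follows Agmon and Nirenberg \cite{AN}, and the final iteration is in the spirit of Lebeau and Robbiano \cite{LR}. The new steps are the Hautus inequality of Lemma~\ref{lem:hautus}, its conversion into a Carleman estimate with a concave weight in Lemma~\ref{lem:carleman}, and the resulting local estimate of Lemma~\ref{lem:edge}.
\\[2mm]
Section~\ref{sec:spectral} contains the spectral analysis of the blown-up cascade, and Section~\ref{sec:carleman} the Carleman estimate. The positive and negative controllability results are proved in Section~\ref{sec:control}. Output feedback is the object of Section~\ref{sec:feedback}. Semilinear cascades and matrix couplings are treated in Section~\ref{sec:related}, and Section~\ref{sec:conclusion} lists some open questions.

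\section{Spectral analysis}\label{sec:spectral}

From now on $d\geq2$, and $\N=\{0,1,\dots\}$. In this section and the next, functions are complex-valued and $C$ denotes constants that depend only on $d$ and $n$. We set
\[
\R^d_+=\{\xi\in\R^d\mid\xi_d>0\},\qquad \Pi=\{\xi\mid\xi_d=0,\ \xi_1>0\},\qquad\nabla^\pm=\nabla\pm\tfrac12\xi .
\]
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\R^d_+)$, and $\|\cdot\|_\Pi$ for the norm of $L^2(\Pi)$. On $V=\{w\in H^1(\R^d_+)\mid|\xi|w\in L^2\}$ we define
\[
\cE(w,v)=\int_{\R^d_+}\nabla^+w\cdot\overline{\nabla^+v}=\int_{\R^d_+}\nabla w\cdot\nabla\overline v+\Big(\frac{|\xi|^2}4-\frac d2\Big)w\overline v
\]
and $\|w\|_V^2=\cE(w,w)+\|w\|^2$. This norm is equivalent to $\|w\|+\|\nabla w\|+\|\xi w\|$. Let $V_0$ be the subspace of functions whose trace vanishes on $\Pi$, and let $V'$ be the antidual of $V$. We define $\cL:V\to V'$ and $\cN:L^2(\Pi)\to V'$ by
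\[
\langle\cL w,v\rangle=\cE(w,v),\qquad\langle\cN g,v\rangle=\int_\Pi g\overline v .
\]
The operator of the blown-up cascade is $\cH:V^n\to(V')^n$, given by
\[
(\cH w)_i=(\cL+i-1)w_i-\cN(w_{i+1}|_\Pi),\qquad w_{n+1}=0 .
\]
Norms of vectors are denoted like those of their components.

\subsection{Computation of the spectrum}

\begin{lemma}\label{lem:spectrum}
The self-adjoint operators defined by $\cE$ on $V$ and on $V_0$ have orthonormal bases of eigenvectors. Their eigenvalues belong to $\N$ and to $\N+\frac12$ respectively.
\end{lemma}

\begin{proof}
Write $(\xi_1,\xi_d)=(\rho\cos\vartheta,\rho\sin\vartheta)$ with $0<\vartheta<\pi$, so that $\Pi=\{\vartheta=0\}$. Let $\xi''$ denote the other $d-2$ variables. Using Laguerre and Hermite polynomials, consider
\[
\rho^\mu L_l^{(\mu)}(\rho^2/2)\,g_\mu(\vartheta)\,\mathrm{He}_m(\xi'')\,e^{-|\xi|^2/4},\qquad l\in\N,\ m\in\N^{d-2}.
\]
For $V$ we take $g_\mu=\cos(\mu\vartheta)$ with $\mu\in\N$. For $V_0$ we take $g_\mu=\sin(\mu\vartheta)$ with $\mu\in\N+\frac12$. Each family is orthogonal and complete in $L^2(\R^d_+)$, and lies in the corresponding form domain. Away from $\{\rho=0\}$, these functions satisfy the boundary conditions and are eigenfunctions of $-\Delta+|\xi|^2/4-d/2$ for the eigenvalue $\mu+2l+|m|$. The set $\{\rho=0\}$ has codimension two, so the functions vanishing near it are dense in $V$ and in $V_0$. Hence the eigenvalue equation holds in the weak sense.
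\end{proof}

For such an operator, the resolvent at $z$, acting from the antidual of the form domain to the form domain, has norm $\sup_\lambda(\lambda+1)/|\lambda-z|$, where $\lambda$ runs over the eigenvalues. This has two consequences. First,
\begin{equation}\label{eq:mixed}
\|w\|_V\leq(3+2|k|)\sup_{v\in V_0,\ \|v\|_V=1}|\cE(w,v)-k(w,v)|\qquad\forall w\in V_0,\ \forall k\in\Z .
\end{equation}
Second, $\cH$ is triangular, so each entry of $(\cH-z)^{-1}$ is a product of at most $n$ resolvents of $\cL$ and of fixed bounded operators. Hence $(\cH-z)^{-1}:(V')^n\to V^n$ is meromorphic, with poles of order at most $n$ located in $\N$. It is bounded on each set $\{|\mathrm{Re}\,z|\leq A,\ |\mathrm{Im}\,z|\geq1\}$, and
\begin{equation}\label{eq:resolvent}
\|(\cH-z)^{-1}\|_{V'\to V}\leq C(2+|\mathrm{Re}\,z|)^n\qquad\text{if }\mathrm{Re}\,z\in\Z+\tfrac12 .
\end{equation}

\subsection{Observability of the modes}

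We first show that a solution with a small trace on $\Pi$ is close to $V_0$.

\begin{lemma}\label{lem:layer}
Let $w\in V$ satisfy $(\cL+1)w=F+\cN g$ with $F\in L^2(\R^d_+)$ and $g\in L^2(\Pi)$. Then, for every $\delta\in(0,1]$,
\[
\operatorname{dist}_V(w,V_0)\leq C\delta^{-1/2}\|w\|_\Pi+C\delta^{1/4}\big(\|F\|+\|g\|_\Pi\big).
\]
\end{lemma}

\begin{proof}
Set $A=\|F\|+\|g\|_\Pi$, and extend $w$ and $F$ evenly in $\xi_d$. Let $(W^s)_{s\in\R}$ be the Hilbert scale of the harmonic oscillator on $\R^d$, where $W^1$ is the form domain. By interpolation, $W^s\subset H^s(\R^d)$ for $0\leq s\leq1$. The trace on $\{\xi_d=0\}$ is therefore bounded from $W^{3/4}$ to $L^2$. Thus the right-hand side of the extended equation has norm at most $CA$ in $W^{-3/4}$, and $\|w\|_{W^{5/4}}\leq CA$.

The operators $\partial_j$ and $\xi_j$ are combinations of creation and annihilation operators, so they map $W^{5/4}$ to $W^{1/4}$. Moreover $H^{1/4}(\R^d)\subset L^4(\R_{\xi_d};L^2(\R^{d-1}))$. By H\"older's inequality, on the layer $Y=\{\xi_1>0,\ 0<\xi_d<\delta\}$ we have
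\[
\|w\|_{L^2(Y)}+\|\nabla w\|_{L^2(Y)}+\|\xi w\|_{L^2(Y)}\leq C\delta^{1/4}A .
\]
Integration in $\xi_d$ also gives $\|w\|_{L^2(Y)}\leq\delta^{1/2}\|w\|_\Pi+\delta\|\nabla w\|_{L^2(Y)}$. Define
\[
\tilde w(\xi)=(1-\xi_d/\delta)_+\,w(|\xi_1|,\xi_2,\dots,\xi_d).
\]
Then $w-\tilde w\in V_0$ and $\|\tilde w\|_V\leq C\delta^{1/4}A+C\delta^{-1}\|w\|_{L^2(Y)}$, which gives the result.
\end{proof}

The next lemma is a Hautus test with a polynomial loss. This is where the edge is used.

\begin{lemma}\label{lem:hautus}
For every $k\in\N$ and every $w\in V^n$ such that $(\cH-k)w\in L^2(\R^d_+)^n$,
\[
\|w\|_V\leq(2+k)^C\big(\|(\cH-k)w\|+\|w_1\|_\Pi\big).
\]
\end{lemma}

\begin{proof}
Let $\|w\|_V=1$, $f=(\cH-k)w$, $\lambda=2+k$ and $\epsilon_i=\|f\|+\|w_i\|_\Pi$. We may assume that $\epsilon_1\leq1$, and then $\epsilon_i\leq C$ for all $i$. The $i$th equation reads
\begin{equation}\label{eq:ith}
\cE(w_i,v)-(k+1-i)(w_i,v)=(f_i,v)+\int_\Pi w_{i+1}\overline v\qquad\forall v\in V.
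\end{equation}
Apply Lemma~\ref{lem:layer} with $\delta=\min(1,\epsilon_i^{4/3})$, or with $\delta\to0$ if $\epsilon_i=0$. It gives $v_i\in V_0$ with $\|w_i-v_i\|_V\leq C\lambda\epsilon_i^{1/3}$. For $v\in V_0$, the last term of \eqref{eq:ith} vanishes, and so
\[
|\cE(v_i,v)-(k+1-i)(v_i,v)|\leq C\lambda^2\epsilon_i^{1/3}\|v\|_V .
\]
By \eqref{eq:mixed}, it follows that $\|w_i\|_V\leq C\lambda^3\epsilon_i^{1/3}$. Taking now $v=w_{i+1}$ in \eqref{eq:ith}, we get $\|w_{i+1}\|_\Pi^2\leq C\lambda^4\epsilon_i^{1/3}$, hence $\epsilon_{i+1}\leq C\lambda^2\epsilon_i^{1/6}$. By induction, $\epsilon_i\leq C\lambda^3\epsilon_1^{6^{1-i}}$. Therefore $1=\|w\|_V\leq C\lambda^4\epsilon_1^{6^{-n}}$, that is, $\epsilon_1\geq\lambda^{-C}$.
\end{proof}

\section{A Carleman estimate with a concave weight}\label{sec:carleman}

\subsection{Reduction to a window of modes}

We need an elementary inequality of Tur\'an type, and we include its proof.

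\begin{lemma}\label{lem:turan}
Let $m\geq1$ and $S(\sigma)=\sum_{k=0}^m\sum_{j=0}^{n-1}c_{k,j}\sigma^je^{-k\sigma}$, where the $c_{k,j}$ belong to a Hilbert space $X$. Then $\|c_{k,j}\|_X\leq e^{Cm}\|S\|_{L^2(0,1;X)}$ for all $k$ and $j$.
\end{lemma}

\begin{proof}
Let $Q=n(m+1)$ and let $b$ be the $Q$-fold convolution power of $Q\one_{[0,1/Q]}$. It is a probability density supported in $[0,1]$, and $\|b^{(l)}\|_{L^2}\leq(2Q)^l\sqrt Q$ for $l<Q$. Fix $k$ and $j$, and set
\[
P(z)=(z-k)^j\prod_{0\leq l\leq m,\ l\neq k}(z-l)^n,\qquad\varphi=P(\partial_\sigma)b .
\]
Since $\deg P<Q$, we have $\|\varphi\|_{L^2}\leq(3Q)^Q$. The function $G(z)=\int\varphi e^{-z\sigma}\,\mathrm d\sigma$ equals $P(z)\int be^{-z\sigma}\,\mathrm d\sigma$. Hence
\[
\int_0^1S\varphi\,\mathrm d\sigma=\sum_{j'=j}^{n-1}(-1)^{j'}G^{(j')}(k)\,c_{k,j'} .
\]
Using $k!(m-k)!\geq2^{-m}m!$, we find $|G^{(j)}(k)|\geq(k!(m-k)!)^ne^{-m}\geq Q^Qe^{-Cm}$. Cauchy's formula on $|z-k|=1$ gives $|G^{(j')}(k)|\leq CQ^Q$. We conclude by descending induction on $j$.
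\end{proof}

\begin{lemma}\label{lem:window}
There exists $C_0=C_0(d,n)\geq1$ with the following property. Let $\tau\in\Z+\frac12$, let $L\geq1$ and $R\geq\log(2+|\tau|)$ be integers, and let $I=(-L-1,L+2)$. If $w\in L^2(I;V^n)$ and $f=(\partial_\sigma+\cH)w\in L^2(I;(V')^n)$, then
\begin{multline*}
\|e^{\tau\sigma}w\|_{L^2(0,1;V)}\leq e^{C_0R}\Big(\|e^{\tau\sigma}f\|_{L^2(I;V')}+\|e^{\tau\sigma}w_1\|_{L^2((0,1)\times\Pi)}\\
+e^{-LR}\|e^{\tau\sigma}w\|_{L^2(I;V)}\Big).
\end{multline*}
\end{lemma}

\begin{proof}
For a compactly supported $g\in L^2(\R;(V')^n)$ and $\mu\in\Z+\frac12$, set $\hat g(z)=\int e^{z\sigma}g\,\mathrm d\sigma$ and
\[
G_\mu g(\sigma)=\frac1{2\pi\mathrm i}\int_{\mathrm{Re}\,z=\mu}e^{-z\sigma}(\cH-z)^{-1}\hat g(z)\,\mathrm dz,
\]
in the sense of Plancherel's theorem. Then $(\partial_\sigma+\cH)G_\mu g=g$. If $|\mu-\tau|\leq R$, then \eqref{eq:resolvent} gives
\begin{equation}\label{eq:green}
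\|e^{\mu\sigma}G_\mu g\|_{L^2(\R;V)}\leq e^{CR}\|e^{\mu\sigma}g\|_{L^2(\R;V')} .
\end{equation}
As $|\mathrm{Im}\,z|\to\infty$ in a vertical strip, $\hat g$ tends uniformly to $0$ and the resolvent stays bounded. Thus $G_\mu g-G_{\mu'}g$ is, up to a sign, the sum of the residues between the two lines.

Let $\chi$ be the continuous function equal to $1$ on $[-L,L+1]$, to $0$ outside $I$, and affine in between. Write $\chi'w=g_-+g_+$, with $g_-$ supported in $[-L-1,-L]$ and $g_+$ in $[L+1,L+2]$. Since $\chi w$ has compact support, $\chi w=G_\tau(\chi f+g_-+g_+)$. Shifting two of the contours, we obtain $\chi w=S+r$, where
\[
r=G_\tau(\chi f)+G_{\tau+R}\,g_-+G_{\tau-R}\,g_+,\qquad S=\sum_{k\in\N,\ |k-\tau|<R}\ \sum_{j=0}^{n-1}c_{k,j}\sigma^je^{-k\sigma},
\]
with $c_{k,j}\in V^n$. By \eqref{eq:green} and the location of the supports of $g_\pm$,
\begin{equation}\label{eq:rem}
\|e^{\tau\sigma}r\|_{L^2(0,1;V)}\leq e^{CR}\big(\|e^{\tau\sigma}f\|_{L^2(I;V')}+e^{-LR}\|e^{\tau\sigma}w\|_{L^2(I;V)}\big).
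\end{equation}

Set $A=\|e^{\tau\sigma}S_1\|_{L^2((0,1)\times\Pi)}$. Lemma~\ref{lem:turan}, applied to $e^{(\tau-R+1/2)\sigma}S_1|_\Pi$ with $m=2R-1$, gives $\|(c_{k,j})_1\|_\Pi\leq e^{CR}A$. Since $(\partial_\sigma+\cH)S=0$, we have
\[
(\cH-k)c_{k,j}=-(j+1)c_{k,j+1},\qquad c_{k,n}=0 .
\]
As $2+k\leq e^{2R}$, Lemma~\ref{lem:hautus} and a descending induction on $j$ yield $\|c_{k,j}\|_V\leq e^{CR}A$. Hence $\|e^{\tau\sigma}S\|_{L^2(0,1;V)}\leq e^{CR}A$. Finally $S=w-r$ on $(0,1)$, and the result follows from the trace theorem and \eqref{eq:rem}. None of the constants depends on $L$.
\end{proof}

\subsection{The Carleman estimate}

In Lemma~\ref{lem:window}, the gain $e^{-LR}$ can be made to outweigh the cost $e^{C_0R}$. This leaves room to let the exponent $\tau$ decrease as $\sigma$ increases.

\begin{lemma}\label{lem:carleman}
For every $\beta\in(0,1]$ there exist $\eta\in(0,1)$ and $K_0\geq1$ with the following property. Let $N\geq3$ and
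\[
h(\sigma)=N\sigma-\eta\sigma^3/3 .
\]
Let $w$ vanish for $\sigma<K_0\log N$, with $e^hw\in L^2(\R;V^n)$ and $f=(\partial_\sigma+\cH)w\in L^2_{\rm loc}(\R;(V')^n)$. Then
\[
\|e^hw\|_{L^2(\R;V)}\leq\|e^{h+\beta\sigma}f\|_{L^2(\R;V')}+\|e^{h+\beta\sigma}w_1\|_{L^2(\R\times\Pi)} .
\]
\end{lemma}

\begin{proof}
Fix an integer $L\geq C_0+2$, and set $\epsilon=\beta/(2C_0+2)$ and $\eta=\epsilon/(8(L+2)^2)$. For each integer $j\geq K_0\log N-1$, let $R_j=\lfloor\epsilon j\rfloor$, and choose $\tau_j\in\Z+\frac12$ with $|\tau_j-h'(j)|\leq\frac12$. We have $|\tau_j|\leq N+j^2+1$. If $K_0$ is large, independently of $N$, then $R_j\geq\log(2+|\tau_j|)$ and, for $\sigma\in j+I$,
\[
|h(\sigma)-h(j)-\tau_j(\sigma-j)|\leq\tfrac12(L+2)+\eta(j+L+2)(L+2)^2\leq\tfrac12R_j .
\]
We apply Lemma~\ref{lem:window} to $w(j+\cdot)$ and replace the affine weight by $h$, at the price of a factor $e^{R_j}$. Since $(C_0+1)R_j\leq\beta j/2$ and $L\geq C_0+2$, we get
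\begin{multline*}
\|e^hw\|_{L^2(j,j+1;V)}\leq e^{-R_j}\|e^hw\|_{L^2(j+I;V)}\\
+e^{L+1-\beta j/2}\big(\|e^{h+\beta\sigma}f\|_{L^2(j+I;V')}+\|e^{h+\beta\sigma}w_1\|_{L^2((j,j+1)\times\Pi)}\big).
\end{multline*}
Now take the $\ell^2$ norm in $j$. The intervals $j+I$ overlap at most $2L+3$ times. Both prefactors are as small as we wish when $K_0$ is large, so the first term on the right is absorbed and the estimate follows.
\end{proof}

\begin{remark}
The weights used for strong unique continuation are affine or convex in $\sigma$, and they tend to $+\infty$ as $\sigma\to+\infty$. They would amplify a small but nonzero observation without bound. Here $h$ has slope close to $N$ when $\sigma$ is of order $\log N$, and yet $\sup_{\sigma\geq0}h=\frac23\eta^{-1/2}N^{3/2}$. Null controllability will follow from the fact that $3/2<2$.
\end{remark}

\section{Controllability properties}\label{sec:control}

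\subsection{Assumptions and dual problem}

For the positive result, we only need information on the patches at one point. We write $|\cdot|$ for surface measure and $\triangle$ for symmetric difference.
\begin{itemize}
\item[(E)] There exist $x_0\in\partial\Omega$, $\alpha\in(0,1]$ and a unit vector $\mathbf e$ tangent to $\partial\Omega$ at $x_0$ such that, with $\Sigma=\{x\in\partial\Omega\mid(x-x_0)\cdot\mathbf e>0\}$,
\[
|(\gamma\triangle\Sigma)\cap B(x_0,r)|+|(\Gamma\triangle\Sigma)\cap B(x_0,r)|=\mathrm O(r^{d-1+\alpha})\qquad\text{as }r\to0 .
\]
\item[(H)] Either $\kappa_1=\dots=\kappa_n$, or the $a_i$ do not depend on $t$.
\end{itemize}
If $\gamma\subset\Gamma$ are $C^2$ and $x_0\in\overline\gamma\cap\partial\Gamma$, then $x_0$ lies on both edges. The two tangent half-spaces at $x_0$ are nested, hence equal, and (E) holds with $\alpha=1$.
\\[2mm]
The adjoint of \eqref{sys} has the boundary conditions $\kappa_i\partial_\nu p_i=s_i\one_\Gamma p_{i+1}$. We reverse time, rename the coefficients $a_i$ accordingly, and multiply $p_i$ by $\prod_{j<i}s_j/\kappa_j$. This gives, with $p_{n+1}=0$,
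\begin{subequations}\label{adj}
\begin{align}
&\partial_tp_i=\kappa_i\Delta p_i+a_ip_i\quad\text{in }\Omega,\\
&\partial_\nu p_i=\one_\Gamma p_{i+1}\quad\text{on }\partial\Omega\setminus D_i,\qquad p_i=0\quad\text{on }D_i .
\end{align}
\end{subequations}
The observation is $p_1|_\gamma$. By the trace inequality $\|v\|_{L^2(\partial\Omega)}^2\leq C\|v\|_{L^2}\|v\|_{H^1}$, both \eqref{sys} and \eqref{adj} are well posed in the variational sense. For $\ell\leq1$,
\begin{equation}\label{eq:energy}
\|p\|_{C([0,\ell];L^2)}+\|p\|_{L^2(0,\ell;H^1)}\leq C\|p(0)\|_{L^2} .
\end{equation}
The same estimate holds for a single equation with a Neumann datum $g$, after adding $C\|g\|_{L^2((0,\ell)\times\partial\Omega)}$ to the right-hand side.

In Sections~\ref{sec:near} to~\ref{sec:null} we assume (E) and (H), and we rescale time so that $\kappa_1=1$. The constants $C,c>0$ may depend on the geometry, on $n$, on the $\kappa_i$ and $s_i$, and on a bound $M$ for $\max_i\|a_i\|_{L^\infty}$.

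\subsection{Estimate near the edge}\label{sec:near}

\begin{lemma}\label{lem:edge}
There exist $K,C_1,N_0\geq3$ with the following property. Let $N\geq N_0$ and $\ell\in[1/N,1]$. Let $p$ solve \eqref{adj} on $(0,\ell)$, with
\begin{equation}\label{eq:small}
\|p(0)\|_{L^2}\leq1,\qquad\|p_1\|_{L^2((0,\ell)\times\gamma)}\leq e^{-C_1N^{3/2}} .
\end{equation}
Then, for every $t_0\in[\ell/4,3\ell/4]$, there exists $t_*\in J=(t_0-N^{-2},t_0)$ such that
\[
\|p(t_*)\|_{L^2(\Omega\cap B(x_0,N^{-3K}))}\leq e^{-N} .
\]
\end{lemma}

\begin{proof}
Set $\beta=\alpha/(8d)$, and take $\eta$, $K_0$ and $h$ from Lemma~\ref{lem:carleman}. Let $K=\max(K_0,1/\beta)\geq16$ and $\sigma_N=K\log N$. Throughout the proof $N$ is large, and the constants $C$ do not depend on $C_1$.
\\[2mm]
\emph{Step 1: blow-up.} Let $q\in L^2(J;H^1(\Omega)^n)$ be a weak solution, near $x_0$, of
\begin{equation}\label{eq:q}
\partial_tq_i-\Delta q_i=F_i,\qquad\partial_\nu q_i=\one_\Gamma q_{i+1},\qquad q_{n+1}=0,
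\end{equation}
with $F_i\in L^2$. Choose axes such that $x_0=0$, $\mathbf e$ is the first basis vector, and $\Omega$ is locally $\{x_d>\zeta(x')\}$ with $\zeta(0)=0$ and $\nabla\zeta(0)=0$. We use the coordinates $(x',x_d-\zeta(x'))$, still denoted by $x$. The Laplacian becomes $\operatorname{div}(A\nabla\cdot)$ with $A(x)=\mathrm{Id}+\mathrm O(|x|)$. The conormal derivative of $q_i$ on $\{x_d=0\}$ is $bq_{i+1}$, where $b=\one_\Gamma\sqrt{1+|\nabla\zeta|^2}$. By (E), for small $r$,
\begin{equation}\label{eq:Eflat}
\int_{|x'|<r}\big(|b-\one_\Pi|+|\one_\gamma-\one_\Pi|\big)\,\mathrm dx'\leq Cr^{d-1+\alpha} .
\end{equation}
Fix a smooth function $\chi(x)$ supported in the chart and equal to $1$ near $0$. For $\sigma\geq\sigma_N$ we set $t=t_0-\frac12e^{-2\sigma}\in J$ and define $w=\cT q$ by
\[
(\cT q)_i(\sigma,\xi)=e^{-(i-1)\sigma}e^{-|\xi|^2/4}(\chi q_i)(t,e^{-\sigma}\xi).
\]
Note that $\mathrm dt=e^{-2\sigma}\mathrm d\sigma$ and $\|w(\sigma)\|_V\leq Ce^{C\sigma}\|q(t)\|_{H^1}$. Changing variables in the weak formulation, we find, for real $v\in V$,
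\begin{multline}\label{eq:blow}
\big\langle((\partial_\sigma+\cH)w)_i,v\big\rangle=e^{-2\sigma}\int_{\R^d_+}(\cT F)_iv+\int_{\R^d_+}(\mathrm{Id}-A)\nabla^+w_i\cdot\nabla^-v\\
+\int_{\{\xi_d=0\}}(b-\one_\Pi)w_{i+1}v+\langle c_i,v\rangle .
\end{multline}
Here $A$ and $b$ are evaluated at $e^{-\sigma}\xi$, and $c_i$ gathers the terms containing $\nabla\chi$. These terms are supported in $\{|\xi|\geq ce^\sigma\}$.

We split the last three terms of \eqref{eq:blow} at the radius $\varrho=e^{4\beta\sigma}$. Because of the Gaussian factor in $\cT$, the region $|\xi|>\varrho$, which contains the support of $c_i$, contributes at most $\mathcal R(\sigma)\|v\|_V$, where
\[
\mathcal R(\sigma)=Ce^{C\sigma-\varrho^2/4}\|q(t)\|_{H^1} .
\]
In the region $|\xi|\leq\varrho$, we have $|\mathrm{Id}-A|\leq Ce^{-\sigma}\varrho\leq Ce^{-4\beta\sigma}$. By \eqref{eq:Eflat}, the rescaled functions $b-\one_\Pi$ and $\one_\gamma-\one_\Pi$ have $L^1$ norm at most $C\varrho^de^{-\alpha\sigma}=Ce^{-4d\beta\sigma}$ on $\{|\xi'|\leq\varrho\}$. They are bounded, so their $L^d$ norm there is at most $Ce^{-4\beta\sigma}$. The trace maps $V$ into $L^{2d/(d-1)}(\R^{d-1})$. H\"older's inequality then gives
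\begin{subequations}\label{eq:errors}
\begin{align}
\|(\partial_\sigma+\cH)w\|_{V'}&\leq e^{-2\sigma}\|\cT F\|+Ce^{-2\beta\sigma}\|w\|_V+\mathcal R,\\
\|w_1\|_\Pi&\leq Ce^{C\sigma}\|q_1(t)\|_{L^2(\gamma)}+Ce^{-2\beta\sigma}\|w\|_V+\mathcal R .
\end{align}
\end{subequations}
\emph{Step 2: weighted estimate.} Let $\psi(\sigma)=\min(1,(\sigma-\sigma_N)_+)$ and
\[
X(q)=e^{-h(2\sigma_N)}\|e^h\psi\,\cT q\|_{L^2(\R;V)} .
\]
We have $h'\geq N/2$ on $[0,2\sigma_N+1]$, and $h(\sigma)+C\sigma\leq CN^{3/2}$ for all $\sigma\geq0$, with a larger constant on the right. In particular,
\begin{equation}\label{eq:crude}
X(q)\leq e^{CN^{3/2}}\|q\|_{L^2(J;H^1)}<\infty .
\end{equation}
Assume that $|F_i|\leq C(|q_i|+|\tilde q_i|)$ for all $i$, for some $\tilde q\in L^2(J;H^1(\Omega)^n)$. We apply Lemma~\ref{lem:carleman} to $\psi w$, divide by $e^{h(2\sigma_N)}$, and use \eqref{eq:errors}. The terms other than the observation are bounded as follows.
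\begin{itemize}
\item The terms $Ce^{-2\beta\sigma}\|w\|_V$ contribute at most $Ce^{-\beta\sigma_N}X(q)\leq CX(q)/N$.
\item The source contributes at most $CN^{-K}(X(q)+X(\tilde q))$.
\item The term $\psi'w$ contributes at most $Ce^{C\sigma_N-N(\sigma_N-1)/2}\|q\|_{L^2(J;H^1)}$.
\item Since $\varrho^2\geq N^8$, the terms $\mathcal R$ contribute at most $e^{CN^{3/2}-N^8/4}\|q\|_{L^2(J;H^1)}$.
\end{itemize}
After absorption, we obtain
\begin{equation}\label{eq:X}
X(q)\leq N^{-5}X(\tilde q)+e^{-2N}\|q\|_{L^2(J;H^1)}+e^{CN^{3/2}}\|q_1\|_{L^2(J\times\gamma)} .
\end{equation}
\emph{Step 3: if $C_1$ is large enough, then $X(p)\leq CNe^{-2N}$.} If all $\kappa_i$ equal $1$, this follows from \eqref{eq:energy}, \eqref{eq:small} and \eqref{eq:X}, with $q=p$ and $\tilde q=0$.

Otherwise the $a_i$ do not depend on $t$. The system \eqref{adj} is then governed by a sectorial form, hence by an analytic semigroup. With $\rho=c\ell$ and $c$ small, $p$ extends holomorphically to the disc $|t-t_0|<5\rho$, where $\|p(t)\|_{H^1}\leq C\ell^{-1/2}\leq CN$. We use the classical propagation of smallness for holomorphic functions (see, e.g., \cite{AE}): there is a universal $\theta_0\in(0,1)$ such that every holomorphic function $G$ on this disc, with values in a Hilbert space, satisfies
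\[
\sup_{|t-t_0|\leq2\rho}\|G\|\leq C\Big(\sup_{|t-t_0|<5\rho}\|G\|\Big)^{1-\theta_0}\Big(\frac1\rho\int_{t_0-\rho}^{t_0+\rho}\|G\|\,\mathrm dt\Big)^{\theta_0}.
\]
We apply it to $G=p_1|_\gamma$. Let $m=\lfloor N^2\rfloor$. For $k\leq m$ we have $k!\rho^{-k}\leq N^{4k}$, so Cauchy's inequalities give, for $t\in J$,
\[
\|\partial_t^kp(t)\|_{H^1}\leq CN^{4k+1},\qquad\|\partial_t^kp_1(t)\|_{L^2(\gamma)}\leq CN^{4k+1}e^{-\theta_0C_1N^{3/2}} .
\]
The function $q=\partial_t^kp$ solves \eqref{eq:q} with $F_i=(1-\kappa_i^{-1})\partial_tq_i+\kappa_i^{-1}a_iq_i$. Thus \eqref{eq:X} applies with $\tilde q=\partial_t^{k+1}p$. For $C_1$ large, the numbers $X_k=N^{-5k}X(\partial_t^kp)$ satisfy
\[
X_k\leq X_{k+1}+CN^{1-k}e^{-2N},\qquad0\leq k<m .
\]
By \eqref{eq:crude}, $X_m\leq Ce^{CN^{3/2}}N^{1-m}\leq e^{-2N}$. Summing over $k$ proves the claim.
\\[2mm]
\emph{Step 4: conclusion.} On $(2\sigma_N,2\sigma_N+1)$ we have $\psi=1$ and $h\geq h(2\sigma_N)$. This interval therefore contains some $\sigma_*$ with $\|\cT p(\sigma_*)\|\leq CNe^{-2N}$. Let $t_*=t_0-\frac12e^{-2\sigma_*}$. Restricting to $|\xi|\leq1$, we see that the $L^2$ norm of $p(t_*)$ on $\{|x|\leq e^{-\sigma_*},\ x_d>0\}$ is at most $Ce^{n\sigma_*}Ne^{-2N}\leq e^{-N}$. This set contains the image of $\Omega\cap B(x_0,N^{-3K})$ in the chart.
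\end{proof}

\subsection{From the edge to the whole domain}

We use two known results on scalar equations.
\begin{itemize}
\item[(A)] \emph{Two-sphere one-cylinder inequality} \cite[Theorem~2]{EFV}. Let $g(x)$ be a symmetric, uniformly elliptic, Lipschitz matrix. Assume that $|\partial_tq-\operatorname{div}(g\nabla q)|\leq M'(|q|+|\nabla q|)$ in $Q=(-16,0]\times B(0,4)$. Then, for $0<r\leq1/2$ and $\theta=1/(1+C\log(1/r))$,
\[
\|q(0)\|_{L^2(B(0,1))}\leq C\|q(0)\|_{L^2(B(0,r))}^\theta\|q\|_{L^2(Q)}^{1-\theta} .
\]
The constant depends only on $d$, $M'$ and the ellipticity and Lipschitz constants of $g$.
\item[(B)] \emph{Interior null controllability} \cite{FI,FZ,FGGP}. Let $\omega\Subset\Omega$ be open and nonempty, $\kappa>0$, $\|a\|_{L^\infty}\leq M$ and $\ell\leq1$. Consider $\partial_tv=\kappa\Delta v+av+\one_\omega f$, with the homogeneous Dirichlet condition on $\partial\Omega$ or the homogeneous Neumann condition on $\partial\Omega$. Every $v^0\in L^2(\Omega)$ is steered to $0$ in time $\ell$ by some $f$ with $\|f\|_{L^2}\leq e^{C/\ell}\|v^0\|_{L^2}$, where $C=C(\Omega,\omega,\kappa,M)$.
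\end{itemize}

\begin{lemma}\label{lem:scalar}
Let $0<\ell\leq1$, $0<r\leq1/2$ and $\delta>0$. Let $q$ solve $\partial_tq=\kappa_i\Delta q+a_iq$ on $(0,\ell)\times\Omega$, with $q=0$ on $D_i$ and $\partial_\nu q=0$ on $\partial\Omega\setminus D_i$. If $\|q(0)\|_{L^2}\leq1$ and $\|q(\ell)\|_{L^2(\Omega\cap B(x_0,r))}\leq\delta$, then
\[
\|q(\ell)\|_{L^2(\Omega)}\leq e^{C/\ell}\,\delta^{c/\log(1/r)} .
\]
\end{lemma}

\begin{proof}
We may assume that $\delta\leq1$. Cover $\overline\Omega$ by finitely many small charts. Each is either interior, or a chart of boundary normal coordinates that meets a single component of $\partial\Omega$. Fix one of them, $U$, and a ball $\omega\Subset\Omega\setminus\overline U$.

We first replace $q$ by a solution in $U$ that is defined for all $t\leq\ell$. Let $\phi(t)=\min(1,2t/\ell)$, and solve
\[
\partial_tv-\kappa_i\Delta v-a_iv=\phi'q+\one_\omega f,\qquad v(0)=0 .
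\]
On the whole of $\partial\Omega$ we impose the condition that $q$ satisfies in $U$, or the Neumann condition if $U$ is interior. We take $f=0$ on $(0,\ell/2)$, and we use (B) on $(\ell/2,\ell)$ to obtain $v(\ell)=0$. Extend $\tilde q=\phi q-v$ by $0$ for $t<0$. In $U$, it satisfies the homogeneous equation and boundary condition for all $t<\ell$. Moreover $\tilde q(\ell)=q(\ell)$, and its space-time $L^2$ norm is at most $e^{C/\ell}$.

In a boundary chart, reflect $\tilde q$ evenly or oddly, according to the boundary condition. The principal part of the Laplacian has no mixed normal-tangential terms in these coordinates, so the reflected equation has Lipschitz leading coefficients and bounded lower-order ones. Hence (A) applies after a fixed rescaling. We obtain $r_0\in(0,1)$ such that, for all $x\in\overline\Omega$ and $r'\leq1/2$,
\[
\|q(\ell)\|_{L^2(\Omega\cap B(x,r_0))}\leq e^{C/\ell}\|q(\ell)\|_{L^2(\Omega\cap B(x,r'))}^{\theta},\qquad\frac c{\log(1/r')}\leq\theta\leq1 .
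\]
We use this once with $x=x_0$ and $r'=r$. We then use it with $r'=r_0/2$ along finitely many fixed chains of points, which start at $x_0$ and have steps at most $r_0/2$. Since $\Omega$ is connected, the chains can be chosen so that the corresponding balls cover $\Omega$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $N$ be large enough and $\ell\in[1/N,1]$. If a solution $p$ of \eqref{adj} satisfies \eqref{eq:small}, then
\[
\|p(\ell)\|_{L^2}\leq\exp\Big(\frac C\ell-\frac{cN}{(\log N)^n}\Big).
\]
\end{lemma}

\begin{proof}
For $1\leq i\leq n$, let $t_i$ be the time $t_*$ given by Lemma~\ref{lem:edge} for $t_0=\frac\ell4+\frac{(n-i)\ell}{2n}$, and let $t_{n+1}=0$. Then $t_i-t_{i+1}\geq\ell/(5n)$. We show by descending induction on $i$ that
\[
\|p_i\|_{C([t_i,\ell];L^2)}+\|p_i\|_{L^2(t_i,\ell;H^1)}\leq\delta_i=\exp\Big(\frac C\ell-\frac{cN}{(\log N)^{n+1-i}}\Big),
\]
with constants that change at each step. This is trivial for $p_{n+1}=0$.

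Assume it for $i+1$. On $(t_{i+1},\ell)$, let $q$ solve the $i$th equation with homogeneous boundary conditions and $q(t_{i+1})=p_i(t_{i+1})$. By \eqref{eq:energy}, $\|q(t_{i+1})\|_{L^2}\leq C$. The difference $p_i-q$ has zero initial datum and Neumann datum $\one_\Gamma p_{i+1}$, so its energy norm is at most $C\delta_{i+1}$. Hence
\[
\|q(t_i)\|_{L^2(\Omega\cap B(x_0,N^{-3K}))}\leq e^{-N}+C\delta_{i+1} .
\]
Lemma~\ref{lem:scalar} on $(t_{i+1},t_i)$ gives $\|q(t_i)\|_{L^2}\leq e^{C/\ell}(e^{-N}+C\delta_{i+1})^{c/\log N}$. The energy estimate for $q$ on $(t_i,\ell)$ completes the induction.
\end{proof}

\subsection{Null controllability}\label{sec:null}

\begin{theorem}\label{thm:null}
Let $d\geq2$, assume {\rm(E)} and {\rm(H)}, and let $\max_i\|a_i\|_{L^\infty}\leq M$. For every $\varepsilon>0$ there exists $C>0$, depending on the $a_i$ only through $M$, such that for every $T\in(0,1]$ the solutions of \eqref{adj} satisfy
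\begin{equation}\label{eq:obs}
\|p(T)\|_{L^2}\leq\exp(CT^{-3-\varepsilon})\,\|p_1\|_{L^2((0,T)\times\gamma)} .
\end{equation}
Consequently, for every $T>0$ and $y^0\in L^2(\Omega)^n$, there exists a control $u$ such that the solution of \eqref{sys} satisfies $y(T)=0$, and
\[
\|u\|_{L^2((0,T)\times\gamma)}\leq\exp\big(C\min(1,T)^{-3-\varepsilon}\big)\|y^0\|_{L^2} .
\]
\end{theorem}

\begin{proof}
Choose $\mu\in(\frac12,\frac23)$ with $1/(2\mu-1)\leq3+\varepsilon$, and let $O$ be any number larger than $\|p_1\|_{L^2((0,T)\times\gamma)}$. Given $\Lambda>0$, set $N=(\Lambda/C_1)^{2/3}$ and $\ell=\Lambda^{-\mu}$. Since $\mu<2/3$, there exists $\bar\Lambda\geq1$ such that, for $\Lambda\geq\bar\Lambda$, Lemma~\ref{lem:step} applies to $N$ and $\ell$, and
\[
\frac C\ell-\frac{cN}{(\log N)^n}\leq-\Lambda^\mu,\qquad\Lambda^\mu\leq\frac\Lambda2 .
\]
We apply that lemma to $p(t+\cdot)/(e^\Lambda O)$. For $\Lambda\geq\bar\Lambda$ and $0\leq t\leq T-\Lambda^{-\mu}$, it shows that
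\begin{equation}\label{eq:iterate}
\|p(t)\|_{L^2}\leq e^\Lambda O\quad\Longrightarrow\quad\|p(t+\Lambda^{-\mu})\|_{L^2}\leq e^{\Lambda-\Lambda^\mu}O .
\end{equation}
Let $\Lambda_*=C_*T^{-1/(2\mu-1)}$, where $C_*\geq\bar\Lambda$ is independent of $T$ and so large that $\int_{\Lambda_*/2}^\infty\Lambda^{-2\mu}\,\mathrm d\Lambda\leq T$. Pick $\Lambda_0\geq\Lambda_*$ with $\|p(0)\|_{L^2}\leq e^{\Lambda_0}O$. Define $\Lambda_{k+1}=\Lambda_k-\Lambda_k^\mu$ up to the first index $m$ for which $\Lambda_m<\Lambda_*$. Then $\Lambda_m\geq\Lambda_*/2$, and
\[
\sum_{k<m}\Lambda_k^{-\mu}=\sum_{k<m}(\Lambda_k-\Lambda_{k+1})\Lambda_k^{-2\mu}\leq\int_{\Lambda_*/2}^\infty\Lambda^{-2\mu}\,\mathrm d\Lambda\leq T .
\]
We can thus apply \eqref{eq:iterate} $m$ times, which gives $\|p(t)\|_{L^2}\leq e^{\Lambda_*}O$ for some $t\leq T$. By \eqref{eq:energy}, $\|p(T)\|_{L^2}\leq Ce^{\Lambda_*}O$. Letting $O$ decrease to $\|p_1\|_{L^2((0,T)\times\gamma)}$ proves \eqref{eq:obs}.

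The second statement follows from the usual duality between final-state observability and null controllability. For $T>1$, the control is extended by $0$ after time $1$.
\end{proof}

\begin{remark}
Take $n=2$, $\gamma=\Gamma$ and $D_1=D_2=\emptyset$. Then the same function $y_1|_\Gamma$ drives two uncoupled heat equations to rest. It acts on $\Gamma$ as a Dirichlet control for the first and as a Neumann control for the second, the rest of the boundary being insulated. This can be compared with \cite{BM}, where one interior control steers both the Dirichlet and the Neumann heat equations to zero.
\end{remark}

\subsection{Loss of controllability away from the edge}

\begin{theorem}\label{thm:loss}
Assume that $\overline\gamma\cap\partial\Gamma=\emptyset$. Then there exist $a_1,\dots,a_n\in L^\infty(\Omega)$ and a nonzero $\Psi\in L^2(\Omega)^n$ such that, whatever the control, the solutions of \eqref{sys} satisfy $\langle y(t),\Psi\rangle=e^t\langle y^0,\Psi\rangle$. For these coefficients, \eqref{sys} is neither null controllable, nor approximately controllable, nor stabilizable.
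\end{theorem}

\begin{proof}
Let $\phi\in C^\infty(\overline\Omega)$ be the first eigenfunction of the Laplacian with the Dirichlet condition on $D_2$ and the Neumann condition elsewhere. We take it positive on $\overline\Omega\setminus D_2$. Choose the constant $a_2$ so that $\kappa_2\Delta\phi+a_2\phi=\phi$, and let $a_i=0$ for $i\geq3$. It suffices to construct $v\in H^1(\Omega)$ such that
\begin{equation}\label{eq:v}
\begin{gathered}
v>0\ \text{ and }\ |\Delta v|\leq Cv\ \text{ in }\Omega,\\
v=0\ \text{ on }\gamma\cup D_1,\qquad\partial_\nu v=-\one_\Gamma\phi\ \text{ on }\partial\Omega\setminus D_1 .
\end{gathered}
\end{equation}
Indeed, with $a_1=1-\kappa_1\Delta v/v$, the function $p=e^t(-v,\phi,0,\dots,0)$ solves \eqref{adj} and $p_1=0$ on $\gamma$. Green's formula then gives the result with $\Psi=(-v,\kappa_1\phi/s_1,0,\dots,0)$.

Since $\overline\gamma\subset\Gamma$, there exists $\chi\in C_c^\infty(\Gamma;[0,1])$ equal to $1$ near $\overline\gamma$. The support $Z$ of $\one_\Gamma-\chi$ is a compact set disjoint from $\overline\gamma\cup D_1$. Let $v_0$ solve $\Delta v_0=v_0$ with $\partial_\nu v_0=-(\one_\Gamma-\chi)\phi$. It is bounded by the comparison principle, and it is smooth on $\overline\Omega\setminus Z$. Choose $\chi_1\in C^\infty(\overline\Omega;[0,1])$ equal to $1$ near $Z$ and to $0$ near $\overline\gamma\cup D_1$, with $\partial_\nu\chi_1=0$. Then $v_1=\chi_1(v_0+\|v_0\|_{L^\infty})$ is nonnegative, has a bounded Laplacian, and satisfies $\partial_\nu v_1=-(\one_\Gamma-\chi)\phi$.

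Next, let $g_0\geq0$ be a smooth function on $\partial\Omega$ whose zero set is $\overline\gamma\cup D_1$, and let $g_1=\chi\phi+\one_{D_1}$. Then $g_0+g_1>0$ on $\partial\Omega$. In a collar of the boundary, with $\rho=\operatorname{dist}(\cdot,\partial\Omega)$, set
\[
v_2=g_0+g_1\rho+g_2\rho^2,
\]
where $g_2\in C^\infty(\partial\Omega)$ is chosen so that $\Delta v_2=0$ on $\partial\Omega$. For small $\rho$ we have $v_2\geq(g_0+g_1)\rho-C\rho^2\geq c\rho$. Extend $v_2$ from a thin collar to a smooth positive function in $\Omega$. Then $|\Delta v_2|\leq C\rho\leq Cv_2$, and $v_2\geq c$ on the support of $\chi_1$. Hence $v=v_1+v_2$ satisfies \eqref{eq:v}.
\end{proof}

\begin{example}
Let $\Omega$ be the unit ball of $\R^3$, $n=2$ and $\kappa_1=\kappa_2=s_1=1$, with constant coefficients such that $a_1=a_2+\pi^2$. If $\gamma=\Gamma=\partial\Omega$, then
\[
p=e^{a_2t}\Big(-\frac{\sin(\pi|x|)}{\pi|x|},\,1\Big)
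\]
solves \eqref{adj} and is not observed, so \eqref{sys} is not null controllable. If an arbitrarily small closed cap is removed from both $\gamma$ and $\Gamma$, the system becomes null controllable in every time.
\end{example}

\section{Output-feedback}\label{sec:feedback}

For the collocated cascade, the output-feedback results of \cite{LPT} require modal controllability and observability conditions. Under (E), both are automatic when $y_n$ is measured on $\gamma$. The controller below follows the classical design of \cite{Sak}, with a small-gain argument as in \cite{GM}.

\begin{theorem}\label{thm:feedback}
Let $d\geq2$, assume {\rm(E)}, and let $a_i\in L^\infty(\Omega)$. For every $\delta>0$ there exist $m\in\N$, a matrix $A_c\in\R^{m\times m}$, bounded linear maps $B_c:L^2(\gamma)\to\R^m$ and $C_c:\R^m\to L^2(\gamma)$, and $C>0$, such that the solutions of \eqref{sys} in closed loop with
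\[
\dot X=A_cX+B_c(y_n|_\gamma),\qquad u=C_cX
\]
satisfy $\|y(t)\|_{L^2}+|X(t)|\leq Ce^{-\delta t}(\|y^0\|_{L^2}+|X(0)|)$ for all $t\geq0$.
\end{theorem}

\begin{proof}
Write \eqref{sys} as $\dot y=\mathcal Ay+\mathcal Bu$, with output $\mathcal Cy=y_n|_\gamma$. The operator $\mathcal A$ generates an analytic semigroup and has compact resolvent. Split $y=y^u+y^s$ by means of the Riesz projection onto the finitely many eigenvalues with real part at least $-\delta$. Let $(A_u,B_u,C_u)$ and $(A_s,B_s,C_s)$ be the two subsystems.

By \eqref{eq:obs} and the Hautus test, $(A_u,B_u)$ is controllable. When $u=0$, the vector $(y_n,\dots,y_1)$ solves a system of the form \eqref{adj}, up to constant factors. Hence \eqref{eq:obs} also shows that $(A_u,C_u)$ is observable. Choose bounded maps $K$ and $L$ such that the eigenvalues of $A_u+B_uK$ and of $A_u-LC_u$ have real part less than $-\delta$.

The matrix $G(\lambda)=LC_s(\lambda-A_s)^{-1}B_sK$ is holomorphic near the half-plane $\mathrm{Re}\,\lambda\geq-\delta$, and it tends to $0$ at infinity there. Indeed, for large $|\lambda|$, the function $v=(\lambda-\mathcal A)^{-1}\mathcal Bu$ satisfies $\|v\|_{H^1}+|\lambda|^{1/2}\|v\|_{L^2}\leq C\|u\|_{L^2(\gamma)}$, and the trace inequality applies. Polynomials are dense in the disc algebra. So, for every $\epsilon>0$, there is a real strictly proper rational matrix $\hat G$, with poles in $\mathrm{Re}\,\lambda<-\delta$, such that $|G-\hat G|\leq\epsilon$ on the half-plane.

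Let $\hat r$ be the output of a minimal realization of $\hat G$ with input $\hat y$. The controller consists of this realization and of
\[
\dot{\hat y}=(A_u+B_uK)\hat y+L(\mathcal Cy-C_u\hat y)-\hat r,\qquad u=K\hat y .
\]
The closed loop is well posed in the variational sense. With $E=y^u-\hat y$ and $\zeta=LC_sy^s-\hat r$, we have
\[
\dot E=(A_u-LC_u)E-\zeta,\qquad\dot{\hat y}=(A_u+B_uK)\hat y+LC_uE+\zeta .
\]
Let $\|f\|_T=\|e^{\delta t}f\|_{L^2(0,T)}$ and $I_0=\|y^0\|_{L^2}+|X(0)|$. These equations give $\|\hat y\|_T\leq C_2\|\zeta\|_T+CI_0$, where $C_2$ is independent of $\epsilon$ and $T$. Plancherel's theorem and causality give $\|\zeta\|_T\leq\epsilon\|\hat y\|_T+C_\epsilon I_0$. For $\epsilon=1/(2C_2)$, both norms are therefore bounded by $CI_0$, uniformly in $T$. Each of the states $E$, $\hat y$, $y^s$ and that of the realization of $\hat G$ solves a system with decay rate larger than $\delta$, driven by inputs in $e^{-\delta t}L^2(0,\infty)$. The estimate follows.
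\end{proof}

\section{Related problems}\label{sec:related}

\subsection{Semilinear cascades}

Since Theorem~\ref{thm:null} allows bounded time-dependent coefficients, the usual fixed point argument \cite{FI} applies.

\begin{theorem}
Let $d\geq2$, assume {\rm(E)}, and let $\kappa_1=\dots=\kappa_n$. In \eqref{sys}, replace $a_iy_i$ by $f_i(y_i)$, where $f_i\in C^1(\R)$ has a bounded derivative. Let $T>0$ and let $\bar y$ be a solution associated with a control $\bar u\in L^2((0,T)\times\gamma)$. Then, for every $y^0\in L^2(\Omega)^n$, there exists $u\in L^2((0,T)\times\gamma)$ such that $y(T)=\bar y(T)$.
\end{theorem}

\begin{proof}
Let $z^0=y^0-\bar y(0)$. For $\zeta\in L^2((0,T)\times\Omega)^n$, set $a_i^\zeta=\int_0^1f_i'(\bar y_i+\theta\zeta_i)\,\mathrm d\theta$. These coefficients are bounded uniformly in $\zeta$, so Theorem~\ref{thm:null} gives a uniform control cost $C_T$. Let $\Phi(\zeta)$ be the set of solutions $z$ of \eqref{sys} with coefficients $a_i^\zeta$ that go from $z^0$ to $0$ with a control of norm at most $C_T\|z^0\|_{L^2}$. This set is nonempty and convex.

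By the energy estimate and the Aubin--Lions lemma, all the sets $\Phi(\zeta)$ lie in one convex compact subset of $L^2((0,T)\times\Omega)^n$. If $\zeta_k\to\zeta$ and $\Phi(\zeta_k)\ni z_k\to z$, then along a subsequence $a_i^{\zeta_k}\to a_i^\zeta$ almost everywhere and the controls converge weakly. Hence $z\in\Phi(\zeta)$. Kakutani's theorem yields $z\in\Phi(z)$, with some control $v$. Then $y=\bar y+z$ and $u=\bar u+v$ have the required properties.
\end{proof}

\subsection{Matrix couplings}

\begin{theorem}
Let $d\geq2$ and assume {\rm(E)} with $\gamma=\Gamma$. Let $a\in L^\infty(\Omega)$ be scalar, $S\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $T>0$. The system
\[
\partial_tY=\Delta Y+aY\ \text{ in }\Omega,\qquad\partial_\nu Y=\one_\Gamma(SY+Bu)\ \text{ on }\partial\Omega,
\]
with $u\in L^2((0,T)\times\Gamma)^m$, is null controllable in time $T$ if and only if
\[
\operatorname{rank}[B,SB,\dots,S^{n-1}B]=n .
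\]
\end{theorem}

\begin{proof}
Assume the rank condition. By Heymann's lemma and pole placement \cite{Won}, there exist $F\in\R^{m\times n}$ and $v\in\R^m$ such that $S+BF$ is nilpotent with cyclic vector $Bv$. Set $u=FY|_\Gamma+v\tilde u$. In the basis $((S+BF)^{i-1}Bv)_{1\leq i\leq n}$, the system becomes \eqref{sys} with control $\tilde u$, and Theorem~\ref{thm:null} applies.

If the rank condition fails, there exist $\zeta\in\mathbb C^n\setminus\{0\}$ and $\lambda\in\mathbb C$ with $\zeta^\top S=\lambda\zeta^\top$ and $\zeta^\top B=0$. Then $\zeta^\top Y$ solves an uncontrolled heat equation with Robin coefficient $\lambda\one_\Gamma$. Its semigroup is analytic, hence injective, so $Y(T)\neq0$ whenever $\zeta^\top Y(0)\neq0$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For $d\geq2$ and $C^2$ patches, a collocated heat cascade is null controllable for all bounded time-independent reaction coefficients exactly when the control patch touches the edge of the coupling patch. One point of contact is enough. Three questions are left open. We do not know whether the cost $\exp(CT^{-3-\varepsilon})$ can be lowered to $\exp(C/T)$. Our proof does not cover distinct diffusivities together with time-dependent coefficients. Finally, when there is no contact with the edge, we have exhibited coefficients for which controllability fails, but we have not characterized them.

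\end{document}
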